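\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Log}{Log}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal C_{\mathrm{sep}}}
\newcommand{\cP}{\mathcal C_{\mathrm{PPT}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\fS}{\mathfrak S}
\newcommand{\sC}{\mathsf C}
\newcommand{\He}{H_{\mathrm{eff}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}

\title{\bfseries Regularized entanglement of bosonic Gaussian states:\\ an exact multimode covariance formula}
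\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized Rains bound limits the entanglement that can be distilled from a quantum state, and the regularized relative entropy of entanglement limits the secret key. For bosonic Gaussian states, Mishra and Wilde recently analyzed the weaker bounds obtained by allowing only Gaussian references. We remove that restriction. For every bipartite Gaussian state with finitely many modes, we prove an exact variational formula for both regularized quantities, with arbitrary non-Gaussian references correlated across copies. The formula involves only one-copy covariance matrices. The reference covariance matrix becomes a function on the unit interval, and the integration variable in the Gaussian resolvent integral becomes the finite Hilbert transform. It follows that, on Gaussian states, the regularized Rains bound equals the regularized relative entropy to states with positive partial transpose, and that all these quantities are additive. For full-rank Gaussian states, the exact values lie strictly below the Gaussian-restricted ones whenever the latter are nonzero. The optimization in the formula is over a function space, and we claim no runtime bound for it.
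\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Two laboratories sharing many copies of a noisy optical state may wish to turn them into entangled qubit pairs or secret key. The standard limits on these tasks compare the state with references that are useless for the task. The relative entropy of entanglement (REE) $E_R$ uses separable references \cite{VP,HHHO}. The Rains bound $R$ uses a larger set defined by partial transposition \cite{Rains}. Both can be regularized, that is, evaluated per copy on many copies. For a Gaussian state, the two-way distillable entanglement $D_\leftrightarrow$ and the distillable key $K_D$ satisfy \cite[Proposition~7.1]{MW}
\begin{equation}\label{eq:chain}
 D_\leftrightarrow\le R^\infty\le R_G,\qquad K_D\le E_R^\infty\le E_R^G,
\end{equation}
where $\infty$ denotes regularization and $G$ means that the reference must be Gaussian.

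Mishra and Wilde \cite{MW} determined the structure of the right-hand ends of these chains. Starting from a resolvent integral for Gaussian relative entropy, they proved that $R_G$ equals the relative entropy $E_{\rm PPT}^G$ to Gaussian states with positive partial transpose (PPT). They also proved geodesic convexity and additivity, and gave algorithms. Their results do not determine the middle terms of \eqref{eq:chain}, and they exhibit a full-rank two-mode state for which Gaussian references are suboptimal.

The exact values of the middle terms that we know from earlier work concern special families. Pirandola \cite[Lemma~6]{Pir} evaluated $E_R^\infty$ for a two-mode squeezed vacuum with one arm sent through a phase-insensitive channel. Barber and Pirandola \cite[Theorem~5]{BP} showed that $R^\infty$ has the same value there. These arguments use the symmetry of photon-number sectors, which a general multimode state lacks. For other measures the multimode problem has been solved: Gao and Adesso \cite{GA1,GA2} proved Gaussian optimality for the entanglement of formation and for the fidelity with separable states. For relative entropy, Gaussian optimality is false, so the answer must take another form.

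\subsection{Summary of contributions}
Our first contribution is that answer. Let $\rho_V$ be a Gaussian state of $N$ modes with covariance matrix $V$ and entropy $s(V)$, and let $\Omega$ be the symplectic form. Let $T$ be the finite Hilbert transform on $L^2[0,1]$. To a function $x\mapsto W(x)$ with values in the covariance matrices we assign
\begin{equation}\label{eq:F}
 \cF_V(W)\coloneqq\frac12\int_0^1\ln\det\frac{W(x)+i\Omega}{2}\,dx-s(V)
 +\frac12\int_0^1\Tr\!\left[V\big((W+i\Omega T)^{-1}I\big)(x)\right]dx .
\end{equation}
Theorem~\ref{thm:main} states that, for every bipartition,
\begin{equation}\label{eq:intro}
 E_R^\infty(\rho_V)=\inf_{W(\cdot)\text{ separable}}\cF_V(W),\qquad
 R^\infty(\rho_V)=E_{\rm PPT}^\infty(\rho_V)=\inf_{W(\cdot)\text{ PPT}}\cF_V(W).
\end{equation}
The functions $W$ are subject to the positivity and integrability conditions of Definition~\ref{def:profile}. Constant functions give back the Gaussian-restricted problems of \cite{MW}. One explicit sequence of references, independent of $V$, is asymptotically optimal for all zero-mean Gaussian states.

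Second, the structural theorems of \cite{MW} extend to the unrestricted regularized quantities. The identity $R^\infty=E^\infty_{\rm PPT}$ in \eqref{eq:intro} is the counterpart of their Rains reduction. We also prove additivity on Gaussian states, and the equality $R^\infty=E_R^\infty$ when one party has one mode or the state is invariant under opposite phase rotations (Corollary~\ref{cor:structure}).

Third, the gain over the Gaussian bounds is not confined to examples. Theorem~\ref{thm:strict} gives $E_R^\infty<E_R^G$ for every full-rank entangled Gaussian state, and $R^\infty<R_G$ for every full-rank Gaussian state that is not PPT.

Several ingredients have precedents. That mixtures of tensor powers can beat each single tensor power in relative entropy is known from composite hypothesis testing \cite{BBH}. Our use of analytic families follows complex interpolation \cite{Hir,CCRSW} and its application to entropy inequalities \cite{SBT}. The inversion formula in Lemma~\ref{lem:S} is of the type familiar for integrable operators \cite{IIKS}. The separable case of Theorem~\ref{thm:test} is essentially a dual form of the order-$\infty$ Gaussian optimality theorem in \cite{GA2}, and we do not claim it as new.

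\subsection{Paper organization}
Section~\ref{sec:prelim} fixes notation and states the formula. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} derives a lower bound whose error measures how far $W$ is from being stationary, and Section~\ref{sec:exist} makes this error arbitrarily small. Section~\ref{sec:cons} gives the consequences.

\section{Gaussian states, reference sets, and reference profiles}\label{sec:prelim}
We recall the Gaussian formulas that we need, define the three regularized problems, and then introduce the functions over which the formula optimizes. Logarithms are natural throughout.

\subsection{Covariance matrices and relative entropy}
The parties $A$ and $B$ hold $N$ modes in total. Put $d\coloneqq2N$ and
\[
 J\coloneqq i\Omega=i(\Omega_A\oplus\Omega_B),\qquad J_\Gamma\coloneqq i\big(\Omega_A\oplus(-\Omega_B)\big).
\]
Thus $J=J^\dagger=J^{-1}=-J^\top$. The quadratures obey $[\hat r_j,\hat r_k]=J_{jk}$, and the vacuum has covariance matrix $I$. A real symmetric $V$ is a covariance matrix exactly when $V+J\succeq0$. Local displacements do not change entanglement, so we take all means to be zero and write $\rho_V$, $\sigma_W$ for Gaussian states. For a symmetric matrix $H$, put $\hat H\coloneqq\hat r^\top H\hat r/2$. The symbol $\norm\cdot$ on matrices is the operator norm, and $\Rea$ is the entrywise real part.

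The state $\sigma_W$ is \emph{faithful}, meaning full rank, exactly when $W+J\succ0$. Equivalently, all eigenvalues of $W^{-1}J$ have modulus less than one. In that case $\sigma_W=e^{-\hat H}/Z(W)$ for a real matrix $H=H(W)\succ0$, and \cite[Section~3.1]{MW}
\begin{equation}\label{eq:gibbs}
\begin{gathered}
 W=\coth(JH/2)\,J,\qquad Z(W)=\det\Big(\frac{W+J}2\Big)^{1/2},\\
 D(\rho_V\Vert\sigma_W)=\ln Z(W)-s(V)+\tfrac14\Tr[VH].
\end{gathered}
\end{equation}
The representation in \cite{MW} rests on Miller's integral $H(W)=\int_{-1}^1(W+tJ)^{-1}dt$; see \cite[Lemma~3.1]{MW}. It is this variable $t$ that becomes an operator in \eqref{eq:F}. We also use the overlap formula $\Tr[\sigma_Y\sigma_W]=\det((Y+W)/2)^{-1/2}$.

\subsection{Reference sets and their geometry}
A Gaussian state is PPT exactly when its covariance matrix lies in
\[
 \cP\coloneqq\{W:W+J\succeq0,\ W+J_\Gamma\succeq0\}.
\]
It is separable exactly when its covariance matrix dominates that of a pure product Gaussian state \cite{WW}. We call this second set $\cS$. The following three problems are treated together.
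\begin{equation}\label{eq:table}
\begin{array}{c|l|c}
 E^\infty&\text{references $\fS_n$ on $n$ copies}&\cC\\\hline
 E_R^\infty&\text{closed convex hull of product states of }A^n\!:\!B^n&\cS\\
 E_{\rm PPT}^\infty&\text{states with }\tau^\Gamma\succeq0&\cP\\
 R^\infty&\text{trace-class }\tau\succeq0\text{ with }\norm{\tau^\Gamma}_1\le1&\cP
\end{array}
\end{equation}
Here $\Gamma$ is partial transposition on $B^n$, and
\[
 E^\infty(\rho)\coloneqq\lim_{n\to\infty}\frac1n\inf_{\tau\in\fS_n}D(\rho^{\otimes n}\Vert\tau).
\]
Our input states have finite entropy, so $D(\rho\Vert\tau)=-S(\rho)-\Tr[\rho\ln\tau]$, possibly $+\infty$. The Gaussian-restricted value is $E^G(\rho_V)\coloneqq\min_{W\in\cC}D(\rho_V\Vert\sigma_W)$. In the last row it equals $R_G$ by \cite[Theorem~3.5]{MW}.

For $W,W'\succ0$, let $W\#_tW'\coloneqq W^{1/2}(W^{-1/2}W'W^{-1/2})^tW^{1/2}$, and let $\Log_WW'$ be the derivative of this path at $t=0$. Define
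\[
 \norm X_W\coloneqq\norm{W^{-1/2}XW^{-1/2}},\qquad
 \delta(W,W')\coloneqq\norm{\ln(W^{-1/2}W'W^{-1/2})}=\norm{\Log_WW'}_W.
\]
The function $\delta$ is the Thompson metric, which is complete. Both sets $\cC$ are closed, convex, and stable under adding real positive semidefinite matrices. They are also stable under $\#_t$ for $0\le t\le1$. So is the set $\{W\succ0:W+J_\Gamma\succeq0\}$, whose elements obey $\norm{W^{-1}}\le\norm W$ \cite[Lemma~4.1 and Proposition~4.2]{MW}.

Superadditivity of the geometric mean \cite{KA} gives, for $Y\succeq0$,
\begin{equation}\label{eq:ando}
 Y+W\#_tW'\preceq(Y+W)\#_t(Y+W').
\end{equation}
Taking $\ln\det$ and differentiating at $t=0$ yields
\begin{equation}\label{eq:tangent}
 \ln\det(Y+W')\ge\ln\det(Y+W)+\Tr[(Y+W)^{-1}\Log_WW'].
\end{equation}

\subsection{Reference profiles and the main theorem}
For $u\in L^2[0,1]$, define
\[
 \sC u(z)\coloneqq\frac1{\pi i}\int_0^1\frac{u(y)\,dy}{y-z}\quad(z\notin[0,1]),\qquad
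 Tu(x)\coloneqq\frac1{\pi i}\,\mathrm{p.v.}\!\int_0^1\frac{u(y)\,dy}{y-x}.
\]
We use the following standard facts \cite{Gar}. The operator $T$ is a self-adjoint contraction. The function $\sC u$ lies in the Hardy space $H^2$ of each half-plane, with boundary values $\sC u(x\pm i0)=Tu(x)\pm u(x)$ for almost every $x\in[0,1]$. A function in $H^p$, $1\le p\le\infty$, is the Poisson integral of its boundary values. For $g\in H^\infty$, $\ln|g|$ is at most the Poisson integral of its boundary values.

Both operators act entrywise on vectors and matrices. For a measurable function $W$ with real positive definite values, put
\[
 L_W\coloneqq W+JT\quad\text{on }L^2([0,1];\mathbb C^d).
\]
This operator is self-adjoint on $\{u:Wu\in L^2\}$ and maps real functions to real functions. Its form is $\ell_W(u,v)\coloneqq\inner{W^{1/2}u}{W^{1/2}v}+\inner u{JTv}$. For matrix functions, $L_W$ acts on columns and $\ell_W(u,v)$ is the matrix of values on pairs of columns. Pointwise statements in $x$ are meant almost everywhere.

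\begin{definition}\label{def:profile}
A \emph{profile} is a measurable function $W\colon[0,1]\to\cC$ such that $\int_0^1\ln\norm{W(x)}\,dx<\infty$ and, for some $c>0$,
\[
 W(x)+J\succeq cI,\qquad L_W\succeq c.
\]
We associate with it the real matrix function $U\coloneqq L_W^{-1}I$, where $I$ is the constant identity matrix, and the real symmetric matrix $\He\coloneqq2\int_0^1U\,dx\succ0$.
\end{definition}

In this notation, \eqref{eq:F} reads
\begin{equation}\label{eq:F2}
 \cF_V(W)=\int_0^1\ln Z(W(x))\,dx-s(V)+\tfrac14\Tr[V\He].
\end{equation}

We next specify the optimal references. Let $\mathcal D_k$ be the set of $W\in\cC$ for which $2^kW$ has integer entries. Let $p_k$ be the probability distribution on $\mathcal D_k$ proportional to $\norm W^{-d^2}$. It exists because $\norm W\ge1$ and $d^2>d(d+1)/2$. Set
\begin{equation}\label{eq:omega}
 \omega_n\coloneqq\sum_{k\ge1}2^{-k}\sum_{W\in\mathcal D_k}p_k(W)\,\sigma_W^{\otimes n}\in\fS_n .
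\end{equation}

\begin{theorem}[Exact covariance formula]\label{thm:main}
Let $\rho_V$ be a zero-mean bipartite Gaussian state with finitely many modes, not necessarily faithful. For each row of \eqref{eq:table},
\begin{equation}\label{eq:main}
 E^\infty(\rho_V)=\inf\{\cF_V(W):W\text{ a profile with values in }\cC\}
 =\lim_{n\to\infty}\frac1nD(\rho_V^{\otimes n}\Vert\omega_n).
\end{equation}
Suppose that $\cG$ is a compact group of orthogonal symplectic matrices $O=O_A\oplus O_B$ with $OVO^\top=V$. Then the infimum may be restricted to profiles with $OW(x)O^\top=W(x)$ for all $O\in\cG$.
\end{theorem}

\section{A symplectic function and the upper bound}\label{sec:upper}
A profile determines a holomorphic family of complex symplectic matrices. Applied to a purification of $\rho_V$, it produces a holomorphic family of Gaussian vectors. Its upper half-plane gives the upper bound in this section. Its lower half-plane gives the lower bound in the next.

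\subsection{The symplectic function of a profile}
The first lemma assumes only $L_W\succeq0$, because Section~\ref{sec:exist} applies it before strict positivity is known.

\begin{lemma}[Symplectic function]\label{lem:S}
Let $W$ be measurable and real symmetric, with $W+J\succeq cI$ for some $c>0$ and $L_W\succeq0$. Suppose that a real matrix function $U\in L^2$ solves $WU+JTU=I$. Put
\[
 S(z)\coloneqq I-J\,\sC U(z),\qquad K(x)\coloneqq\Rea\,(W(x)+J)^{-1}.
\]
\begin{enumerate}
\item[(a)] We have $S(\bar z)=\overline{S(z)}$ and $S(z)^\top JS(z)=J$. If $\Ima z>0$, then $S(z)^\dagger JS(z)\preceq J$. The boundary values on $[0,1]$ are $S_\pm=(W\mp J)U$.
\item[(b)] We have $K-UJU^\top=(W+J)^{-1}$ and $UJU^\top WJ=K$.
\item[(c)] Every $u$ in the form domain satisfies $\ell_W(u,u)\ge\int_0^1u^\dagger(K+UU^\top)^{-1}u\,dx$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The conjugation rule holds because $U$ is real. The boundary values are $I-JTU\mp JU=(W\mp J)U$. For $z\notin[0,1]$, partial fractions give
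\begin{equation}\label{eq:pf}
 T\Big(\frac{u}{\cdot-z}\Big)(x)=\frac{Tu(x)-\sC u(z)}{x-z}.
\end{equation}
Hence $u_z(x)\coloneqq U(x)/(x-z)$ satisfies $L_Wu_z=S(z)/(x-z)$. A second use of partial fractions shows that, for $w\ne z$,
\begin{equation}\label{eq:kernel}
 \int_0^1u_w^\top L_Wu_z\,dx=\frac{\pi i}{z-w}\big(S(z)-S(w)\big)^\top JS(z).
\end{equation}
Since $L_W$ is real and self-adjoint, the left side is unchanged if we exchange $z$ and $w$ and transpose. Doing so on the right side gives $S(z)^\top JS(z)=S(w)^\top JS(w)$. This common value is $J$ because $S(\infty)=I$. For $w=\bar z$, the left side of \eqref{eq:kernel} is positive semidefinite and the right side is $\pi(J-S^\dagger JS)/(2\Ima z)$.

(b) Part (a) implies $S_+JS_+^\top=J$, that is, $(W-J)UJU^\top(W+J)=J$. Therefore
\[
 UJU^\top=\tfrac12\big[(W-J)^{-1}-(W+J)^{-1}\big],\qquad
 K=\tfrac12\big[(W-J)^{-1}+(W+J)^{-1}\big].
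\]
Both identities follow, the second by using $(W\mp J)^{-1}W=I\pm(W\mp J)^{-1}J$.

(c) Consider $\mathsf Mf\coloneqq Kf-UJT(U^\top f)$. The equation for $U$ gives $T(U^\top)=-(I-U^\top W)J$, so $UJT(U^\top)=K-U$ by (b). Also $S(z)^{-1}=JS(z)^\top J=I+J\,\sC U^\top(z)$. For $f=\xi/(x-z)$ with $\xi\in\mathbb C^d$, \eqref{eq:pf} now gives
\[
 \mathsf Mf=u_zS(z)^{-1}\xi,\qquad L_W\mathsf Mf=f.
\]
Put $\Lambda\coloneqq K+UU^\top$, which is integrable. For $f$ in the span of these functions, the Cauchy--Schwarz inequality for $\ell_W$ and the bound $\norm{JT}\le1$ yield
\[
 |\inner fu|^2\le\inner f{\mathsf Mf}\,\ell_W(u,u)\le\Big(\int_0^1f^\dagger\Lambda f\,dx\Big)\ell_W(u,u).
\]
The span is uniformly dense in the continuous functions. By dominated convergence, the inequality between the outer terms extends to all bounded measurable $f$. Take $f=\Lambda^{-1}u$ where this vector has length at most $m$, take $f=0$ elsewhere, and let $m\to\infty$.
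\end{proof}

For a profile and a covariance matrix $V$, define the real symmetric matrix
\begin{equation}\label{eq:G}
 G_V(x)\coloneqq K-UVU^\top=(W+J)^{-1}-U(V-J)U^\top .
\end{equation}
The equality is Lemma~\ref{lem:S}(b). Differentiating the determinant and the inverse in \eqref{eq:F} shows that the derivative of $\cF_V$ in a bounded direction $\Delta$ is $\frac12\int_0^1\Tr[G_V\Delta]\,dx$.

\begin{lemma}[Constant profiles]\label{lem:const}
A faithful $W\in\cC$ is a constant profile, and $\cF_V(W)=D(\rho_V\Vert\sigma_W)$. With $H=H(W)$ and $t(x)\coloneqq\frac1{2\pi}\ln\frac x{1-x}$,
\[
 U(x)=e^{t(x)H\Omega}J\sinh(JH/2),\qquad G_V(x)=U(x)(W-V)U(x)^\top.
\]
\end{lemma}

\begin{proof}
The operator $L_W$ is strictly positive because $\norm{W^{-1/2}JW^{-1/2}}<1$. Define $U$ by the stated formula, which equals $J\sinh(JH/2)e^{t(x)\Omega H}$. The matrix $JH$ is diagonalizable with real spectrum, and $|\Rea\sC1|\le1$. Hence $\exp(-\frac12\sC1(z)JH)$ is bounded and holomorphic off $[0,1]$, and equals $I$ at infinity. By \eqref{eq:gibbs}, its boundary values are $e^{\mp JH/2}e^{t(x)\Omega H}=(W\mp J)U$. Cauchy's formula therefore identifies it with $I-J\,\sC U$.

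Averaging the two boundary values gives $WU=I-JTU$. Comparing coefficients of $1/z$ gives $\He=H$, so \eqref{eq:F2} reduces to \eqref{eq:gibbs}. Finally, $UWU^\top=J\sinh(JH/2)\cosh(JH/2)=K$.
\end{proof}

\subsection{Gaussian vectors and a boundary inequality}
We use Hagedorn's parametrization of Gaussian vectors \cite{Hag,LST}. A \emph{frame} on $M$ modes is a complex $2M\times M$ matrix $F$ with
\[
 F^\top JF=0,\qquad\gamma(F)\coloneqq-\tfrac12F^\dagger JF\succ0,
\]
where $J$ now refers to $M$ modes. Let $Q$ and $P$ consist of its position and momentum rows. Then $Q$ is invertible, and
\[
 \psi_F(q)\coloneqq\pi^{-M/4}(\det Q)^{-1/2}\exp(iq^\top PQ^{-1}q/2)
\]
is a vector in $L^2(\mathbb R^M)$. It is defined up to sign and is locally holomorphic in $F$. Its norm and the covariance matrix $V_F$ of the normalized vector are given by
\begin{equation}\label{eq:frame}
 \norm{\psi_F}^2=\det\gamma(F)^{-1/2},\qquad V_F-J=F\gamma(F)^{-1}F^\dagger.
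\end{equation}
Every zero-mean pure Gaussian state has a frame with $\gamma=I$. For complex symmetric $H$, the derivative of $\psi_F$ in the direction $\Omega HF$ is $-i\hat H\psi_F$. For real $H\succeq0$, the matrix $\gamma(e^{-tJH}F)$ is nondecreasing in $t$, and hence
\begin{equation}\label{eq:semigroup}
 e^{-t\hat H}\psi_F=\pm\psi_{e^{-tJH}F}\qquad(t\ge0).
\end{equation}

Fix a profile. Purify $\rho_V$ to a Gaussian unit vector $\psi_0$ on $ABC$, with a frame $F_0$ satisfying $\gamma(F_0)=I$. Let $F_{AB}$ be the rows of $F_0$ that belong to $AB$, so that $F_{AB}F_{AB}^\dagger=V-J$. Define
\begin{equation}\label{eq:Fz}
 F(z)\coloneqq(S(z)\oplus I)F_0,\qquad
 \gamma(F(z))=I+\tfrac12F_{AB}^\dagger\big(J-S(z)^\dagger JS(z)\big)F_{AB}.
\end{equation}
Always $F(z)^\top JF(z)=0$. Thus $F(z)$ is a frame near infinity, where we choose the sign of $\psi(z)\coloneqq\psi_{F(z)}$ so that $\psi(\infty)=\psi_0$. This choice continues holomorphically to either half-plane, provided that $F(z)$ is a frame throughout it. For real $x\notin[0,1]$, $S(x)$ is real symplectic and $\norm{\psi(x)}=1$. Since $S(z)=I+\Omega\He/(2\pi z)+O(z^{-2})$,
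\begin{equation}\label{eq:expand}
 \psi(\pm iy)=\psi_0\mp\frac{\hat H_{\rm eff}\psi_0}{2\pi y}+O(y^{-2}),\qquad
 \inner{\psi_0}{\hat H_{\rm eff}\psi_0}=\tfrac14\Tr[V\He].
\end{equation}

The next lemma is a limiting form of Hirschman's inequality \cite{Hir}.

\begin{lemma}[Boundary inequality]\label{lem:boundary}
Let $\Psi$ be a bounded holomorphic Hilbert-space-valued function on the half-plane $\pm\Ima z>0$, with $\norm{\Psi(x)}\le1$ for real $x\notin[0,1]$. Suppose that $\Psi(\pm iy)=\Psi_0+\Psi_1/(2\pi y)+o(1/y)$ as $y\to\infty$, with $\norm{\Psi_0}=1$. Then every bounded positive operator $X$ with bounded inverse satisfies
\[
 \inner{\Psi_0}{(\ln X)\Psi_0}+\Rea\inner{\Psi_0}{\Psi_1}\le\int_0^1\ln\inner{\Psi(x)}{X\Psi(x)}\,dx.
\]
\end{lemma}

\begin{proof}
Let $\theta\coloneqq\pm\frac12\sC1$. Its real part lies in $[0,\frac12]$, with boundary value $\frac12$ on $(0,1)$ and $0$ off $[0,1]$. Also $\theta(\pm iy)=1/(2\pi y)+O(y^{-2})$. The function $g(z)\coloneqq\inner{\Psi_0}{X^{\theta(z)}\Psi(z)}$ is bounded and holomorphic. On the real line, $|g|^2\le\inner\Psi{X\Psi}$ on $[0,1]$ and $|g|\le1$ elsewhere. Hence
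\[
 2\pi y\ln|g(\pm iy)|\le\int_0^1\frac{y^2}{x^2+y^2}\ln\inner{\Psi(x)}{X\Psi(x)}\,dx.
\]
As $y\to\infty$, the two sides converge to those of the claim.
\end{proof}

\subsection{Every profile value is achievable}

\begin{proposition}[Upper bound]\label{prop:upper}
Every profile $W$ satisfies $\limsup_n\frac1nD(\rho_V^{\otimes n}\Vert\omega_n)\le\cF_V(W)$.
\end{proposition}

\begin{proof}
Round the entries of $W(x)$ down to multiples of $2^{-k}$ and add $d2^{-k}I$. The result $W'$ satisfies $W\preceq W'\preceq W+2d2^{-k}I$, so it is a profile with values in $\mathcal D_k$. Since $L_{W'}^{-1}\preceq L_W^{-1}$, we have $\cF_V(W')\le\cF_V(W)+d^22^{-k}/c$. We may therefore assume that $W$ takes values in one set $\mathcal D_k$. Then
\begin{equation}\label{eq:dom}
 \omega_n\succeq q(x)\,\sigma_{W(x)}^{\otimes n},\qquad q(x)\coloneqq2^{-k}p_k(W(x)),
\end{equation}
and $\ln q$ is integrable because $\ln\norm W$ is.

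Lemma~\ref{lem:S}(a) and \eqref{eq:Fz} give $\gamma(F(z))\succeq I$ for $\Ima z>0$. So $\psi(z)$ is holomorphic there and has norm at most one. With $H=H(W(x))$, \eqref{eq:gibbs} gives
\[
 S_+=(W-J)U=e^{-JH/2}\Sigma,\qquad\Sigma\coloneqq\sinh(JH/2)^{-1}JU.
\]
The matrix $\Sigma$ is real. It is symplectic because $S_+$ and $e^{-JH/2}$ are. By \eqref{eq:semigroup},
\[
 \psi(x+i0)=Z(W(x))^{1/2}\sigma_{W(x)}^{1/2}\varphi_x\quad\text{for a unit vector }\varphi_x.
\]

Apply Lemma~\ref{lem:boundary} to $\Psi=\psi^{\otimes n}$ and $X=(\omega_n+t)^{-1}\otimes I_{C^n}$, with $t>0$. By \eqref{eq:dom}, $\inner{\Psi(x)}{X\Psi(x)}\le Z(W(x))^n/q(x)$. Using \eqref{eq:expand}, we obtain
\[
 -\Tr[\rho_V^{\otimes n}\ln(\omega_n+t)]-\frac n4\Tr[V\He]\le n\int_0^1\ln Z(W)\,dx-\int_0^1\ln q\,dx.
\]
Letting $t\downarrow0$ gives $D(\rho_V^{\otimes n}\Vert\omega_n)\le n\cF_V(W)-\int_0^1\ln q\,dx$.
\end{proof}

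\section{Gaussian tests and the lower bound}\label{sec:lower}
A lower bound must hold against every reference in $\fS_n$. In Lemma~\ref{lem:boundary}, a reference enters the right side only through its overlaps with tensor powers of Gaussian states. We first show that Gaussian references maximize such overlaps.

\subsection{Overlaps with a Gaussian state}
As noted in the introduction, the separable case below is close to \cite{GA2}. Tensor-product PPT witnesses were used for two-mode states in \cite[Appendix~E]{BP}.

\begin{theorem}[Gaussian tests]\label{thm:test}
For each row of \eqref{eq:table}, every covariance matrix $Y$, and every $\tau\in\fS_n$,
\[
 \Tr[\sigma_Y^{\otimes n}\tau]\le\lambda^n,\qquad\lambda\coloneqq\max_{W\in\cC}\det\Big(\frac{Y+W}2\Big)^{-1/2}.
\]
\end{theorem}

\begin{proof}
The maximum is attained, since $\det(Y+W)\to\infty$ as $\norm W\to\infty$. Let $W$ be a maximizer.

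\emph{Separable references.} We may take $\sigma_W$ to be a pure product state and, after local Gaussian unitaries, the vacuum. Purify $\sigma_Y$ to a Gaussian vector $\phi$ on $ABC$. Its contraction with the vacuum of $AB$ is a zero-mean Gaussian vector of squared norm $\lambda$. A Gaussian unitary on $C$ makes this contraction $\sqrt\lambda\ket0_C$. In terms of creation operators,
\[
 \phi=\sqrt\lambda\exp\Big(\tfrac12\sum_{j,k}\Theta_{jk}\hat a_j^\dagger\hat a_k^\dagger\Big)\ket0,\qquad
 \Theta=\Theta^\top,\quad\norm\Theta<1,\quad\Theta_{CC}=0.
\]
For a complex symmetric matrix $X$ on the modes of $A$, consider the product Gaussian vector $\exp(\frac t2\sum X_{jk}\hat a_j^\dagger\hat a_k^\dagger)\ket0_{AB}$. After normalization, its overlap with $\sigma_Y$ is $\lambda(1+t\Rea\Tr[\bar X\Theta_{AA}])+O(t^2)$. Maximality forces $\Theta_{AA}=0$, and likewise $\Theta_{BB}=0$.

Let $\zeta=(\zeta_A,\zeta_B,\zeta_C)$ be a centered complex Gaussian vector, indexed by the modes of $n$ copies, with $\mathbb E\zeta\zeta^\dagger=I$ and $\mathbb E\zeta\zeta^\top=\bar\Theta^{\oplus n}$. The covariance of $\sqrt2(\Rea\zeta,\Ima\zeta)$ has eigenvalues $1\pm s_j$, where the $s_j$ are the singular values of $\Theta$. So $\zeta$ exists, and this covariance is at most $2I$. Its diagonal blocks for $A$, $B$, and $C$ are identities.

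We use the following inequality \cite[Theorem~1]{CDP}. If the covariance of a centered real Gaussian vector $(\xi_1,\dots,\xi_k)$ is at most twice its block-diagonal part, then $\mathbb E\prod_j|f_j(\xi_j)|\le\prod_j(\mathbb E|f_j(\xi_j)|^2)^{1/2}$. Let $\varphi_j=f_j(\hat a^\dagger)\ket0$ for $j\in\{A,B,C\}$, where $f_j$ is a polynomial in the $n$-copy modes of party $j$. Then $\norm{\varphi_j}^2=\mathbb E|f_j(\zeta_j)|^2$. Wick's formula and the quoted inequality give
\[
 |\inner{\phi^{\otimes n}}{\varphi_A\otimes\varphi_B\otimes\varphi_C}|
 =\lambda^{n/2}\Big|\mathbb E\prod_jf_j(\zeta_j)\Big|\le\lambda^{n/2}\prod_j\norm{\varphi_j}.
\]
By density, this holds for all vectors $\varphi_j$. Maximizing over $\varphi_C$ proves the claim for pure product states, and hence for their closed convex hull.

\emph{PPT and Rains references.} It suffices to treat $\tau\succeq0$ with $\norm{\tau^\Gamma}_1\le1$. The matrix $W$ minimizes the linear function $\Tr[(Y+W)^{-1}\,\cdot\,]$ on the convex set $\cP$, and $2I$ is strictly feasible. Semidefinite duality gives Hermitian $P_1,P_2\succeq0$ with
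\begin{equation}\label{eq:kkt}
 (Y+W)^{-1}=\Rea(P_1+P_2),\qquad(W+J)P_1=0,\qquad(W+J_\Gamma)P_2=0.
\end{equation}
For $0\le t<1$, define $Y_t$ by
\[
 (Y_t+W)^{-1}=\Rea\big((1-t)P_1+P_2\big).
\]
Then $Y\preceq Y_t\preceq(Y+W)/(1-t)$. Since $(Y_t+W)P_1=(Y_t-J)P_1$,
\[
 \dot Y_t=\Rea[(Y_t-J)P_1(Y_t-J)],\qquad\frac d{dt}\ln\det(Y_t+W)=\Tr[P_1(Y_t-J)].
\]
The characteristic function of $\sigma_{Y_t}$ is $\chi_t(k)=e^{-k^\top Y_tk/4}$. Multiplying an operator by $\hat r$ on the left or right acts on its characteristic function as $-i\partial_k+\Omega k/2$ or $-i\partial_k-\Omega k/2$, respectively. The positive operator $\sum_{j,l}(P_1)_{lj}\hat r_j\sigma_{Y_t}\hat r_l$ therefore has characteristic function
\[
 \Big(\tfrac12\Tr[P_1(Y_t-J)]-\tfrac14k^\top(Y_t-J)P_1(Y_t-J)k\Big)\chi_t(k).
\]
This is a positive multiple of $\frac d{dt}[\det(Y_t+W)^{1/2}\chi_t(k)]$. Hence $\det(Y_t+W)^{1/2}\sigma_{Y_t}$ is nondecreasing in operator order, and
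\begin{equation}\label{eq:domY}
 \sigma_Y\preceq c_t\sigma_{Y_t},\qquad c_t\coloneqq\Big(\frac{\det(Y_t+W)}{\det(Y+W)}\Big)^{1/2}.
\end{equation}

By Williamson's theorem, $Y_t=\Sigma_t(\bigoplus_j\tilde\nu_jI_2)\Sigma_t^\top$ for a real $\Sigma_t$ with $\Sigma_tJ\Sigma_t^\top=J_\Gamma$. Put $W_t\coloneqq\Sigma_t\Sigma_t^\top$, so that $W_t+J_\Gamma\succeq0$. The operator $\sigma_{Y_t}^\Gamma$ is unitarily equivalent to a tensor product of factors with eigenvalues $\frac2{\tilde\nu_j+1}\big(\frac{\tilde\nu_j-1}{\tilde\nu_j+1}\big)^m$, $m\ge0$ \cite{VW}. Thus
\[
 \norm{\sigma_{Y_t}^\Gamma}=\prod_j\frac2{1+\tilde\nu_j}=\det\Big(\frac{Y_t+W_t}2\Big)^{-1/2}.
\]
Each $\tilde\nu_j$ is at least the smallest eigenvalue of $Y$. Hence $\norm{W_t^{-1}}\le\norm{W_t}=O(1/(1-t))$, and $\delta(W,W_t)=O(1+|\ln(1-t)|)$. The geometric path from $W$ to $W_t$ stays in $\{W':W'+J_\Gamma\succeq0\}$, so \eqref{eq:kkt} implies $\Tr[P_2\Log_WW_t]\ge0$. Now \eqref{eq:tangent} gives
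\[
 \ln\frac{\det(Y_t+W_t)}{\det(Y_t+W)}\ge(1-t)\Tr[P_1\Log_WW_t]\longrightarrow0\qquad(t\uparrow1).
\]
It follows that $\limsup_{t\uparrow1}c_t\norm{\sigma_{Y_t}^\Gamma}\le\lambda$. Partial transposition preserves the Hilbert--Schmidt inner product, so \eqref{eq:domY} yields
\[
 \Tr[\sigma_Y^{\otimes n}\tau]\le c_t^n\Tr[(\sigma_{Y_t}^\Gamma)^{\otimes n}\tau^\Gamma]\le\big(c_t\norm{\sigma_{Y_t}^\Gamma}\big)^n.
\]
Let $t\uparrow1$.
\end{proof}

\subsection{A lower bound from a profile}
We allow some added noise, which will supply uniform estimates in Section~\ref{sec:exist}. For $\eta\ge0$, put $V_\eta\coloneqq V+\eta I$ and $\cC_\eta\coloneqq\cC+\eta I\subseteq\cC$.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $W$ be a profile with values in $\cC_\eta$. Suppose that $G\coloneqq G_{V_\eta}$ satisfies $G\succeq a(W+J)^{-1}$ for a constant $a\in(0,1]$. Then $Y(x)\coloneqq G(x)^{-1}-W(x)$ is a covariance matrix. Define the defect
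\begin{equation}\label{eq:defect}
 e(x)\coloneqq\tfrac12\ln\det(Y(x)+W(x))-\tfrac12\min_{W'\in\cC_\eta}\ln\det(Y(x)+W')\ge0.
\end{equation}
For every $n$ and every $\tau\in\fS_n$,
\[
 \frac1nD(\rho_V^{\otimes n}\Vert\tau)\ge\cF_{V_\eta}(W)-\int_0^1e(x)\,dx.
\]
\end{proposition}

\begin{proof}
Form $F(z)$ as in \eqref{eq:Fz}, from a purification of $\rho_{V_\eta}$. We compute its lower boundary values, show that it is a frame in the lower half-plane, and then apply Lemma~\ref{lem:boundary}.

\emph{Boundary values.} Since $S_-=(W+J)U$ and $S_-^\top JS_-=J$,
\[
 S_-^\dagger JS_--J=(S_-^\dagger-S_-^\top)JS_-=2U^\top(W+J)U.
\]
Put $\Pi\coloneqq UF_{AB}$. Equations \eqref{eq:Fz} and \eqref{eq:G} become
\[
 \gamma_-\coloneqq\gamma(F(x-i0))=I-\Pi^\dagger(W+J)\Pi,\qquad G=(W+J)^{-1}-\Pi\Pi^\dagger.
\]
The hypothesis says that $\norm{(W+J)^{1/2}\Pi}^2\le1-a$. Hence $\gamma_-\succeq aI$, and $F(x-i0)$ is a frame. By \eqref{eq:frame}, the covariance matrix $Y'$ of its $AB$ marginal satisfies
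\[
 Y'+W=(W+J)+(W+J)\Pi\gamma_-^{-1}\Pi^\dagger(W+J)=G^{-1},
\]
where the last step is the Woodbury identity. So $Y'=Y$. Also $\det\gamma_-=\det((W+J)G)$. The $AB$ marginal of the unnormalized vector $\psi_{F(x-i0)}$ is therefore
\begin{equation}\label{eq:marginal}
 Z(W)^{-1}\det\Big(\frac{Y+W}2\Big)^{1/2}\sigma_Y.
\end{equation}

\emph{The lower half-plane.} Let $Q(z),P(z)$ be the position and momentum rows of $F(z)$. Put $\alpha\coloneqq(Q-iP)/2$ and $\beta\coloneqq(Q+iP)/2$, so that $\gamma(F)=\alpha^\dagger\alpha-\beta^\dagger\beta$. Write $\alpha^\sharp(z)\coloneqq\alpha(\bar z)^\dagger$, and similarly for $\beta$. By Lemma~\ref{lem:S}(a),
\[
 \alpha^\sharp\alpha-\beta^\sharp\beta=-\tfrac12F(\bar z)^\dagger JF(z)=\gamma(F_0)=I.
\]
At almost every real point, both boundary values of $F$ are frames. There $(\alpha^\sharp)^{-1}\beta^\sharp$ and $\beta\alpha^{-1}$ are strict contractions, and so
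\[
 \alpha\alpha^\sharp=\big(I-(\alpha^\sharp)^{-1}\beta^\sharp\beta\alpha^{-1}\big)^{-1}
\]
has Hermitian part at least $I/2$.

The entries of $\alpha,\beta,\alpha^\sharp$ are constants plus $H^2$ functions. Thus $\alpha\alpha^\sharp$ has entries in $H^1+H^2+H^\infty$ and is the Poisson integral of its boundary values. Its Hermitian part is then at least $I/2$ throughout the lower half-plane, so its inverse exists and has norm at most two. It follows that $\alpha^{-1}=\alpha^\sharp(\alpha\alpha^\sharp)^{-1}$ and $\beta\alpha^{-1}$ also have entries in $H^1+H^2+H^\infty$. The inequality $\gamma(F)\succeq aI$ says exactly that
\[
 \begin{pmatrix}\beta\alpha^{-1}\\ \sqrt a\,\alpha^{-1}\end{pmatrix}
\]
is a contraction. This holds on the real line, and hence inside by the Poisson representation. So $\psi(z)$ is bounded and holomorphic on the lower half-plane.

\emph{The entropy bound.} Let $\mathcal N$ be the random displacement channel that adds $\eta I$ to covariance matrices. It is self-dual for the trace pairing. Put $\tau'\coloneqq\mathcal N^{\otimes n}(\tau)$. Theorem~\ref{thm:test} gives
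\[
 \Tr[\sigma_Y^{\otimes n}\tau']=\Tr[\sigma_{Y+\eta I}^{\otimes n}\tau]\le\max_{W'\in\cC_\eta}\det\Big(\frac{Y+W'}2\Big)^{-n/2}.
\]
Let $\Psi=\psi^{\otimes n}$. Together with \eqref{eq:marginal}, this says that $\ln\inner{\Psi(x-i0)}{\tau'\Psi(x-i0)}\le n(e(x)-\ln Z(W(x)))$. Apply Lemma~\ref{lem:boundary} on the lower half-plane with $X=(\tau'+t)\otimes I_{C^n}$, and let $t\downarrow0$ by monotone convergence. In view of \eqref{eq:expand},
\[
 \Tr[\rho_{V_\eta}^{\otimes n}\ln\tau']+\frac n4\Tr[V_\eta\He]\le n\int_0^1\big(e-\ln Z(W)\big)\,dx.
\]
This is the claimed bound for $D(\rho_{V_\eta}^{\otimes n}\Vert\tau')$. By data processing, that quantity is at most $D(\rho_V^{\otimes n}\Vert\tau)$.
\end{proof}

With $\eta=0$, Propositions~\ref{prop:upper} and~\ref{prop:lower} show that a single profile satisfying the hypothesis locates $E^\infty$ in an interval of length $\int_0^1e\,dx$.

\section{Nearly stationary profiles and the proof of the formula}\label{sec:exist}
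It remains to find profiles with small defect. We do not know that $\cF_V$ has a minimizer, so we use Ekeland's variational principle. Two issues need care. The operator $L_W$ could degenerate at the point it produces, and the gradient must be strictly positive. Lemma~\ref{lem:S}(c) resolves the first, and a slight enlargement of $V$ resolves the second.

\begin{proposition}[Small defect]\label{prop:exist}
Let $\cG$ be as in Theorem~\ref{thm:main}, and fix $\eta\in(0,1]$. For every $\varepsilon\in(0,\frac18]$ there is a $\cG$-invariant profile with values in $\cC_\eta$ that satisfies the hypothesis of Proposition~\ref{prop:lower} and has
\[
 \int_0^1e(x)\,dx\le\kappa\,\varepsilon\ln(1/\varepsilon),
\]
where $\kappa$ depends only on $V$ and $\eta$.
\end{proposition}

\begin{proof}
The symbol $\kappa$ denotes such a constant, whose value may change. The set $\cC_\eta$ is closed, convex, and stable under adding real positive semidefinite matrices. It is stable under $\#_t$ by \eqref{eq:ando}. Its elements obey $W+J\succeq\eta I$ and $W\pm(1+\eta)J\succeq0$. Hence $\frac\eta2W\preceq W\pm J\preceq2W$, and
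\begin{equation}\label{eq:K}
 W\succeq\eta I,\qquad\tfrac12W^{-1}\preceq(W\pm J)^{-1}\preceq\tfrac2\eta W^{-1},\qquad\tfrac12W^{-1}\preceq K\preceq\tfrac2\eta W^{-1}.
\end{equation}
In particular, $|\ln Z(W)-\frac12\ln\det W|\le\kappa$. The gradient of $\ln Z$ is $K/2$, so integration along geometric paths shows that $\ln Z$ is $\kappa$-Lipschitz on $\cC_\eta$ for $\delta$. Since $\det W\ge1$ and $W\succeq\eta I$,
\begin{equation}\label{eq:dist}
 \delta(W,I)\le\ln\det W+d\ln(1/\eta)\qquad(W\in\cC_\eta).
\end{equation}

\emph{Step 1: the variational problem.} Let $\mathcal X$ be the space of measurable functions $W\colon[0,1]\to\cC_\eta$ with $\cG$-invariant values and $\int\delta(W,I)\,dx<\infty$. It is complete for the metric $\int\delta(W,W')\,dx$. Put $V'\coloneqq(1+\varepsilon)V_\eta$ and
\[
 \Phi(W)\coloneqq\sup_u\Big\{\int_0^1\Tr[V'u]\,dx-\tfrac12\Tr[V'\ell_W(u,u)]\Big\}\in[0,\infty],
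\]
where $u$ ranges over real $d\times d$ matrix functions with $W^{1/2}u\in L^2$. If $\Phi(W)$ is finite, then $L_W\succeq0$, since a negative direction could otherwise be scaled up.

The function $\Phi$ is lower semicontinuous. Indeed, let $W_k\to W$ in $\mathcal X$, and pass to a subsequence that realizes $\liminf\Phi(W_k)$ and converges almost everywhere. By Egorov's theorem, $\delta(W_k,W)\to0$ uniformly on sets $\mathcal I$ whose complements have arbitrarily small measure. For a test function $u$ for $W$, the value of $1_{\mathcal I}u$ at $W_k$ converges to its value at $W$. The latter converges to the value of $u$ as the complement of $\mathcal I$ shrinks.

Thus $\Xi(W)\coloneqq\int_0^1\ln Z(W)\,dx+\Phi(W)$ is lower semicontinuous and bounded below, and $\Xi(3I)\le\kappa$. Ekeland's principle \cite{Eke} applies to any such function on a complete metric space. It gives $W\in\mathcal X$ with $\Xi(W)\le\Xi(3I)$ and
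\begin{equation}\label{eq:ekeland}
 \Xi(W')\ge\Xi(W)-\varepsilon^2\int_0^1\delta(W,W')\,dx\qquad(W'\in\mathcal X).
\end{equation}
In particular,
\begin{equation}\label{eq:apriori}
 L_W\succeq0,\qquad\int_0^1\ln\det W\,dx\le\kappa.
\end{equation}

\emph{Step 2: existence of $U$.} The operator $\tilde L\coloneqq I+W^{-1/2}JTW^{-1/2}$ is bounded, real, and nonnegative. Let $\mu$ be the sum of its spectral measures for the columns of $b\coloneqq W^{-1/2}V'^{1/2}$. Substituting $v=W^{1/2}uV'^{1/2}$ in the definition of $\Phi$ gives
\[
 \Phi((1+t)W)=\frac12\int\frac{d\mu(\lambda)}{\lambda+t}\qquad(t\ge0).
\]
By \eqref{eq:ekeland}, $\Phi(W)-\Phi((1+t)W)\le\kappa t$. Dividing by $t$ and letting $t\downarrow0$ shows that $\int\lambda^{-2}d\mu<\infty$. So $(\tilde L+t)^{-1}b$ converges in $L^2$. Consequently $U\coloneqq\lim_{t\downarrow0}L_{(1+t)W}^{-1}I$ exists in $L^2$, with $W^{1/2}U\in L^2$ and $WU+JTU=I$. It is real and commutes with $\cG$, as each approximant does. Lemma~\ref{lem:S} now applies.

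\emph{Step 3: pointwise stationarity.} Fix an invariant matrix $W^\circ\in\cC_\eta$ and a measurable set $\mathcal I$ on which $W$ and $U$ are bounded. Put $\Delta\coloneqq1_{\mathcal I}(W^\circ-W)$. Then $W+t\Delta\in\mathcal X$ for $0\le t\le1$. Writing $u=U+w$ and completing the square gives
\[
 \Phi(W+t\Delta)-\Phi(W)=-\frac12\inf_w\Tr\Big[V'\Big(\ell_W(w,w)+t\int_{\mathcal I}(U+w)^\top\Delta(U+w)\,dx\Big)\Big].
\]
Lemma~\ref{lem:S}(c) gives $\ell_W(w,w)\succeq c_{\mathcal I}\int_{\mathcal I}w^\top w\,dx$ with $c_{\mathcal I}>0$. So the right side is at most $-\frac t2\int\Tr[UV'U^\top\Delta]\,dx+O(t^2)$ as $t\downarrow0$. Put $G'\coloneqq K-UV'U^\top$. The first-order terms of \eqref{eq:ekeland} give
\[
 \int_{\mathcal I}\Big(\Tr[G'(W^\circ-W)]+2\varepsilon^2\norm{W^\circ-W}_W\Big)dx\ge0.
\]
Vary $\mathcal I$, and let $W^\circ$ run through a countable dense set. For almost every $x$ we obtain
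\begin{equation}\label{eq:stationary}
 \Tr[G'(x)(W^\circ-W(x))]\ge-2\varepsilon^2\norm{W^\circ-W(x)}_{W(x)}
\end{equation}
for all invariant $W^\circ\in\cC_\eta$. Averaging an arbitrary $W^\circ$ over $\cG$ preserves the left side and does not increase the norm. Hence \eqref{eq:stationary} holds for all $W^\circ\in\cC_\eta$.

\emph{Step 4: nondegeneracy.} Take $W^\circ=W+W^{1/2}\xi\xi^\top W^{1/2}$ in \eqref{eq:stationary}, for real unit vectors $\xi$. This gives $G'\succeq-2\varepsilon^2W^{-1}$. So $UV'U^\top\preceq K+2\varepsilon^2W^{-1}$, and $K+UU^\top$ is bounded by \eqref{eq:K}. Lemma~\ref{lem:S}(c) now shows that $L_W\succeq c$ for some $c>0$. Thus $W$ is a profile. Moreover,
\begin{equation}\label{eq:Gpos}
 G\coloneqq G_{V_\eta}=\frac{G'+\varepsilon K}{1+\varepsilon}\succeq\frac\varepsilon8W^{-1}\succeq\frac{\varepsilon\eta}{16}(W+J)^{-1},
\end{equation}
which is the hypothesis of Proposition~\ref{prop:lower}.

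\emph{Step 5: the defect.} Fix $x$, let $W_*$ attain the minimum in \eqref{eq:defect}, and put $r\coloneqq\delta(W,W_*)$. Applying \eqref{eq:stationary} to $W\#_tW_*$ and letting $t\downarrow0$ gives $\Tr[G'\Log_WW_*]\ge-2\varepsilon^2r$. By \eqref{eq:K}, $|\Tr[K\Log_WW_*]|\le2dr/\eta$. Since $G=(Y+W)^{-1}$, \eqref{eq:tangent} and \eqref{eq:Gpos} imply
\[
 e(x)\le-\tfrac12\Tr[G\Log_WW_*]\le\kappa\varepsilon r.
\]
Also $\det W_*\le\det(Y+W_*)\le\det(Y+W)\le(8/\varepsilon)^d\det W$. So \eqref{eq:dist} gives $r\le2\ln\det W+\kappa\ln(1/\varepsilon)$. Integrating and using \eqref{eq:apriori} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ and $m_\cG$ be the infima of $\cF_V$ over all profiles and over invariant profiles. Since $\He\succ0$, every profile satisfies $\cF_{V_\eta}(W)\ge\cF_V(W)-s(V_\eta)+s(V)$. Combine Propositions~\ref{prop:lower} and~\ref{prop:exist}, and let $\varepsilon\downarrow0$. For all $n$ and $\tau\in\fS_n$,
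\[
 \frac1nD(\rho_V^{\otimes n}\Vert\tau)\ge m_\cG-s(V_\eta)+s(V).
\]
The entropy $s$ is a continuous function of the covariance matrix, so we may let $\eta\downarrow0$. Thus
\[
 m\le m_\cG\le\frac1n\inf_{\tau\in\fS_n}D(\rho_V^{\otimes n}\Vert\tau)\le\frac1nD(\rho_V^{\otimes n}\Vert\omega_n).
\]
By Proposition~\ref{prop:upper}, the upper limit of the last term is at most $m$. The trivial group is an allowed choice of $\cG$, so all assertions follow.
\end{proof}

\section{The Rains reduction, additivity, and the Gaussian-reference gap}\label{sec:cons}
Theorem~\ref{thm:main} turns questions about many-copy references into questions about covariance matrices. We first extend the structural results of \cite{MW}, and then show that their bounds are strictly improved.

\subsection{Equalities between regularized quantities}
The three statements below are the unrestricted regularized counterparts of Theorem~3.5, of Corollary~3.6 and Proposition~5.3, and of Theorem~5.1 in \cite{MW}. In finite dimensions, additivity of $R^\infty$ and $E_{\rm PPT}^\infty$ is already known \cite{BRT,APS}. The main content of (c) is therefore the case of $E_R^\infty$.

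\begin{corollary}\label{cor:structure}
Let $\rho$ and $\rho'$ be bipartite Gaussian states with finitely many modes.
\begin{enumerate}
\item[(a)] $R^\infty(\rho)=E_{\rm PPT}^\infty(\rho)$.
\item[(b)] Suppose that one party has a single mode, or that the covariance matrix of $\rho$ is invariant under the opposite phase rotations $e^{\theta\Omega_A}\oplus e^{-\theta\Omega_B}$. Then $E_R^\infty(\rho)=R^\infty(\rho)$, and hence $K_D(\rho)\le R^\infty(\rho)$.
\item[(c)] Each quantity in \eqref{eq:table} satisfies $E^\infty(\rho\otimes\rho')=E^\infty(\rho)+E^\infty(\rho')$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The last two rows of \eqref{eq:table} have the same set $\cC$.

(b) If one party has a single mode, then $\cS=\cP$ \cite{WW}. In the second case, let $\cG$ be the group of opposite phase rotations. An invariant $W\in\cP$ commutes with $J_\Gamma$ and satisfies $W\succeq\pm J_\Gamma$. Hence $W\succeq|J_\Gamma|=I$, and $W\in\cS$. The invariant profiles of the two problems therefore coincide. The key bound follows from \eqref{eq:chain}.

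(c) Let $\cG$ be generated by the matrix that is $-I$ on the modes of $\rho$ and $I$ on those of $\rho'$. This is the parity symmetry used in \cite[Theorem~5.1]{MW}. The invariant profiles are exactly the direct sums of two profiles, and \eqref{eq:F} is additive on direct sums.
\end{proof}

\subsection{A strict gap for every faithful state}
The Gaussian-restricted optimum is stationary on average over $x$. To be optimal among all profiles, it would have to be stationary at each $x$ separately. This parallels the finite-dimensional single-copy criterion of Beigi, Rubboli, and Tomamichel \cite{BRT}. For faithful Gaussian states the condition fails except in the trivial case.

\begin{theorem}[Strict Gaussian-reference gap]\label{thm:strict}
Let $\rho_V$ be a faithful bipartite Gaussian state with finitely many modes. If it is entangled, then $E_R^\infty(\rho_V)<E_R^G(\rho_V)$. If it is not PPT, then $R^\infty(\rho_V)<R_G(\rho_V)$.
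\end{theorem}

\begin{proof}
In each case $V\notin\cC$. Let $W\in\cC$ attain $E^G$. It is faithful by \cite[Theorem~4.5]{MW}. Suppose that $E^\infty=E^G$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:const}, the constant profile $W$ then minimizes $\cF_V$.

For an interval $\mathcal I$ and $W^\circ\in\cC$, the function $W+t1_{\mathcal I}(W^\circ-W)$ is a profile for small $t\ge0$. Differentiate at $t=0$ and shrink $\mathcal I$. Since $G_V$ is continuous on $(0,1)$,
\begin{equation}\label{eq:pointwise}
 \Tr[G_V(x)(W^\circ-W)]\ge0\qquad(0<x<1,\ W^\circ\in\cC).
\end{equation}
In particular, $G_V(x)\succeq0$.

Let $\mathcal E\subseteq\mathbb C^d$ be the span of the ranges of all $G_V(x)$. By Lemma~\ref{lem:const}, it is nonzero because $W\ne V$, and it is invariant under $e^{tH\Omega}$ for all real $t$. It is therefore invariant under $W^{-1}J=\tanh(HJ/2)$. Faithfulness of $W$ gives
\begin{equation}\label{eq:det}
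 0<\big|\det(W^{-1}J|_{\mathcal E})\big|<1.
\end{equation}

Suppose first that $\cC=\cS$. Choose a pure product covariance matrix $W_0\preceq W$. Taking $W^\circ=W_0$ in \eqref{eq:pointwise} forces $(W-W_0)G_V(x)=0$, so $W=W_0$ on $\mathcal E$. For $v\in\mathcal E$, the vector $v'=W^{-1}Jv$ lies in $\mathcal E$, and so $W_0v'=Wv'=Jv$. Thus $W^{-1}J=W_0^{-1}J$ on $\mathcal E$. The eigenvalues of $W_0^{-1}J$ are $\pm1$, which contradicts \eqref{eq:det}.

Now suppose that $\cC=\cP$. Apply semidefinite duality to \eqref{eq:pointwise}, as in \eqref{eq:kkt}. The first multiplier vanishes because $W+J\succ0$. So $G_V(x)=\Rea P(x)$ with $P(x)\succeq0$ and $(W+J_\Gamma)P(x)=0$. The range of $G_V(x)$ is the sum of the ranges of $P(x)$ and $\overline{P(x)}$, on which $W^{-1}J_\Gamma$ acts as $-1$ and $+1$. Hence $W^{-1}J_\Gamma$ preserves $\mathcal E$ and has determinant of modulus one there. The matrix
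\[
 (W^{-1}J)^{-1}W^{-1}J_\Gamma=JJ_\Gamma=I_A\oplus(-I_B)
\]
then also preserves $\mathcal E$, with determinant of modulus one. This again contradicts \eqref{eq:det}.
\end{proof}

\section{Conclusion}

\subsection{Summary}
Letting the reference covariance matrix vary over an interval, with its values coupled by the finite Hilbert transform, turns the Gaussian-restricted optimization into an exact formula for the regularized REE and Rains bound (Theorem~\ref{thm:main}). The formula holds for every bipartite Gaussian state with finitely many modes. It extends the Rains reduction and additivity to the regularized quantities with unrestricted references. For faithful states, it lies strictly below each nonzero Gaussian bound in \eqref{eq:chain}.

\subsection{Future directions}
We have not shown that the infimum over profiles is attained, nor bounded the cost of approximating it. An algorithm comparable to that of \cite{MW} would require a quantitative discretization of profiles, for which the defect \eqref{eq:defect} offers a stopping certificate. For the single-copy quantities $E_R$ and $R$, our formula gives only lower bounds. In particular, it does not decide whether the Rains reduction holds for one copy of a Gaussian state.

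\end{document}
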